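# Blind spots of the global alignment kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether two time series that the global alignment kernel treats as identical must admit at least one good alignment, and show that they need not. For any analytic local score we build $\exp(n^{1-o(1)})$ bounded series of length $n$ with two properties. Every alignment between two of them is a mismatch on 99% of its cells. Yet their log-kernel values agree up to $n^{-\log n}$ against *every* series with the same range and a comparable length. This holds at all bandwidths above a constant that does not depend on $n$, whether or not the kernel is positive definite. In particular, the soft-DTW divergence can tend to zero at a fixed temperature while the Dynamic Time Warping (DTW) distance grows linearly.

## 1 Introduction

Practitioners who compare time series often replace the score of the best alignment by a soft-max over all alignments. This idea was introduced in [1] to obtain a positive definite kernel, developed in [2], and later turned into the soft-DTW loss [3]. The reading proposed in [1] is that a high value rewards series that have many good alignments rather than only one, which suggests that the soft-max is the more demanding of the two criteria. The strong diagonal dominance reported there points the same way, and so do two later results: the soft-max detects time shifts that DTW ignores [4], and for suitable local scores its centered version vanishes only on identical series [5]. For the squared Euclidean cost the centered version can be negative [6], but that defect disappears with the positive definite kernel of [1]. None of these works says whether series that are close for the kernel can be aligned at all. We show that they may be impossible to align, even when the kernel cannot separate them with the help of any third series of similar size.

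The closest results we know of concern the deletion channel. The authors of [7] hide an oscillating string of probabilities under a smooth envelope, a device that we borrow. A superpolynomial lower bound for the exact reconstruction of binary words is given in [8], and an induction over rapidly growing scales is used in [9] for an upper bound. The lower bounds of [7, 8] compare output distributions, hence typical outputs, and are not stated for linear edit distance. Here we need a relative error bound for every test series, including one designed to resonate with our construction. To keep series far apart we use a hierarchy of words in the manner of Feldman [10]. Section 2 states the result, builds the series and proves their two properties. Section 3 draws the consequences for learning and discusses the hypotheses.

## 2 Series that Alignment Kernels Cannot Separate

We treat finite real series as words. We write $|\mathbf x|$ for the length of $\mathbf x$ and $\mathbf{xy}$ for a concatenation, and call a run of consecutive entries a *factor*. The main theorem is stated in Section 2.1. Its combinatorial half is proved in Sections 2.2 and 2.3, and its analytic half in Sections 2.4 to 2.6.

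### 2.1 The soft-max and the best alignment

An alignment $\pi$ between series of lengths $n$ and $m$ is a path of cells from $(1,1)$ to $(n,m)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Given a local score $\varphi:\mathbb R^2\to\mathbb R$ and a bandwidth $\sigma$, the kernel of [1] is

$$K_\sigma(\mathbf x,\mathbf z)=\sum_\pi\prod_{(i,j)\in\pi}k_\sigma(x_i,z_j),\qquad k_\sigma(a,b)=e^{\varphi(a/\sigma,\,b/\sigma)}.$$

With $G=e^{-(a-b)^2/\sigma^2}$, three choices are in common use. The choice $k_\sigma=G$ gives soft-DTW with the squared Euclidean cost [3]. The choice $k_\sigma=G/(2-G)$ is proved in [1] to make $K_\sigma$ positive definite. The experiments of [1] use $k_\sigma=e^G$.

Up to a temperature factor, the divergence of [5] is

$$D_\sigma(\mathbf x,\mathbf y)=\tfrac12\log K_\sigma(\mathbf x,\mathbf x)+\tfrac12\log K_\sigma(\mathbf y,\mathbf y)-\log K_\sigma(\mathbf x,\mathbf y).$$

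Let $\mathrm{DTW}(\mathbf x,\mathbf y)=\min_\pi\sum_{(i,j)\in\pi}(x_i-y_j)^2$. For the first two choices we have $k_\sigma\le G$ and $K_\sigma(\mathbf x,\mathbf x)\ge1$. Two series of length $n$ have at most $e^{2n}$ alignments, so the usual comparison of a soft-max with a maximum [3, 5] gives

$$D_\sigma(\mathbf x,\mathbf y)\ge\sigma^{-2}\,\mathrm{DTW}(\mathbf x,\mathbf y)-2n.\tag{1}$$

One might hope that the term $2n$ is an artifact, since the centering in $D_\sigma$ is meant to remove the entropy of the paths. The following theorem shows that a linear term is unavoidable.

**Theorem 1** *Let $\varphi$ be real-analytic near $(0,0)$ and let $0<\eta<1$. There exist $\gamma>0$ depending only on $\eta$, a constant $\sigma_0$, and for all large $n$ a set $\mathcal S_n\subset[-1,1]^n$ with $\log|\mathcal S_n|\ge n^{1-o(1)}$, such that for all distinct $\mathbf x,\mathbf y\in\mathcal S_n$:*

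*(i) every alignment of $\mathbf x$ and $\mathbf y$ has at most $\eta n$ cells $(i,j)$ with $|x_i-y_j|\le\gamma$;*

*(ii) for every $\sigma\ge\sigma_0$ and every $\mathbf z\in[-1,1]^m$ with $\eta n\le m\le n/\eta$,*

$$|\log K_\sigma(\mathbf x,\mathbf z)-\log K_\sigma(\mathbf y,\mathbf z)|\le n^{-\log n}.$$

The idea is as follows. Suppose we have a family of words $W(\theta)$ that are hard to align but that the kernel barely separates. We concatenate many of them, letting $\theta$ oscillate at several frequencies with phases governed by a new parameter $\psi$. No single alignment can compensate for a change of all these phases. The sum over alignments, however, blurs absolute positions, and can detect $\psi$ only through a resonance among many frequencies. The new family is therefore still hard to align and much harder to separate, and we can iterate.

### 2.2 A hierarchy of oscillating words

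Each level of the construction has an integer scale $T$, a tolerance $\rho$, and a family $W:[-1,1]\to[-1,1]^\ell$ with $\ell\le T$. A prime marks the next level, and

$$T'=T^{50},\qquad\rho'=\rho/2.$$

We fix $R=3\cdot50^3$, and attach to each level a prime number $p\in[T^{1/4},2T^{1/4}]$ and the quantities

$$\Lambda=\log T,\quad\varepsilon=e^{-\Lambda^3},\quad h=e^{-\sqrt\Lambda},\quad q=\lceil\Lambda^3\rceil,\quad d=\lceil\Lambda^4/h\rceil,\quad g=(\rho/6)^{12}.$$

The first level is given by

$$\ell_0=\lceil15/\eta\rceil,\qquad\rho_0=\frac1{\ell_0},\qquad W_0(\theta)=\Big(\frac{4j+\theta}{5\ell_0}\Big)_{j=1}^{\ell_0},$$

and we set $\gamma=g_0/(5\ell_0)$. The first scale $T_0\ge e^{\ell_0}$ is fixed in Section 2.5. Thus $\rho\ge1/\Lambda$ at every level. All estimates below assume that $T$ exceeds a large absolute constant.

**Lemma 1** *There are $\omega_j\in\frac{2\pi}p\mathbb Z$, $\nu_j\in[0,\Lambda^{13}]$ and $\beta_j\in\mathbb R$, for $1\le j\le q$, such that:*

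*(a) $\sum_jN_j\omega_j\notin2\pi\mathbb Z$ for every nonzero integer vector $(N_j)$ with at most $R$ nonzero entries, all of modulus at most $Rd$;*

*(b) the rows $\mathbf r(i,\psi)=(\cos(\omega_ji+\nu_j\psi+\beta_j))_{j=1}^q$ satisfy*

$$L_g(\mathbf r(i_1,\psi_1),\mathbf r(i_2,\psi_2))\le\rho q$$

*for all $i_1,i_2\in\mathbb Z$ and all $\psi_1,\psi_2\in[-1,1]$ with $|\psi_1-\psi_2|>g'$.*

Here and below, $L_g(\mathbf u,\mathbf v)$ is the largest number of pairs $(i,j)$, strictly increasing in both coordinates, with $|u_i-v_j|\le g$.

*Proof.* Draw all parameters independently and uniformly: $\omega_j$ modulo $2\pi$, $\nu_j$ in $[0,4\pi/g']\subset[0,\Lambda^{13}]$, and $\beta_j$ in $[0,2\pi]$. There are at most $(q(2Rd+1))^R=T^{o(1)}$ vectors in (a). Each fails with probability $1/p$, because $Rd<p$.

For (b), round $\psi_1,\psi_2$ to multiples of $1/T$. They remain at least $g'/2$ apart, and each entry moves by at most $g/2$. Rows are $p$-periodic in $i$, so it suffices to bound $L_{2g}$ for at most $T^3$ pairs of rows.

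Fix such a pair, and let $\alpha_1,\alpha_2$ be the angles of entry $j_1$ of the first row and entry $j_2$ of the second. If $|\cos\alpha_1-\cos\alpha_2|\le2g$, then one of the numbers $|\sin\frac{\alpha_1\pm\alpha_2}2|$ is at most $\sqrt g$. Given all variables but one, each half-angle is uniform on an interval of length at least $\pi$. The free variable is $\nu_{j_1}$ for the half-difference when $j_1=j_2$, and $\beta_{j_1}$ in the other cases. Hence this event has probability at most $4\sqrt g$.

Let $s=\lceil\rho q\rceil\ge\Lambda^2$. Among $s$ increasing pairs $(j_1,j_2)$, each shares an index with at most two others, so at least $s/3$ of the events are independent. Therefore

$$\Pr(L_{2g}\ge s)\le\binom qs^2(4\sqrt g)^{s/3}\le\Big(\frac{e^24^{1/3}}{36}\Big)^s\le e^{-\Lambda^2}.$$

A union bound concludes the proof. ■

Let $\chi$ be the indicator of $[-T^6-T^4/2,\,T^6+T^4/2]$ convolved with $q+1$ uniform densities on $[-T^3,T^3]$. This envelope is $C^q$, takes values in $[0,1]$, equals $1$ for $|t|\le T^6$ and vanishes for $|t|\ge T^6+T^4$. It satisfies $|\chi^{(u)}|\le T^{-3u}$ for $u\le q$. The next family is the concatenation, row after row,

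$$W'(\psi)=\prod_{|i|\le T^6+T^5}\ \prod_{j=1}^qW(\theta_{ij}(\psi)),\qquad\theta_{ij}(\psi)=\chi(i)\cos(\omega_ji+\nu_j\psi+\beta_j).\tag{2}$$

It consists of $M\le T^7$ blocks, so that $\ell'=M\ell\le T'$.

Given a large $n$, take the first level with $\Lambda\ge(\log n)^{3/4}$. At that level

$$\ell\le T=n^{o(1)},\qquad\varepsilon\le e^{-(\log n)^{9/4}}.\tag{3}$$

Let $N=\lfloor n/\ell\rfloor$ and $\mathbf w=W(0)$, and let $\bar{\mathbf w}$ be the prefix of $\mathbf w$ of length $n-N\ell$. For $s=\lceil\rho N\rceil$, two independent uniform points of $[-1,1]^{N-1}$ have $L_g\ge s$ with probability at most $\binom Ns^2g^s\le e^{-3s}$. We can thus choose a set $\Theta$ of at least $e^{\rho N}$ points with pairwise $L_g<\rho N$. We define

$$\mathcal S_n=\{\mathbf w\,W(\theta_1)\cdots W(\theta_{N-1})\,\bar{\mathbf w}:\ \boldsymbol\theta\in\Theta\}.$$

### 2.3 Absence of Good Alignments

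**Lemma 2** *At every level, let $\mathbf u$ be a factor of $\prod_sW(\theta_s)$ and $\mathbf v$ a factor of $\prod_tW(\tilde\theta_t)$. Then*

$$L_\gamma(\mathbf u,\mathbf v)\le6(\rho_0-\rho)(|\mathbf u|+|\mathbf v|)+\rho\ell(|\boldsymbol\theta|+|\tilde{\boldsymbol\theta}|)+2\ell L_g(\boldsymbol\theta,\tilde{\boldsymbol\theta}).\tag{4}$$

*Proof.* We prove (4) together with the following statement on single blocks: if $|\theta-\tilde\theta|>g$, then all factors $\mathbf u$ of $W(\theta)$ and $\mathbf v$ of $W(\tilde\theta)$ satisfy

$$L_\gamma(\mathbf u,\mathbf v)\le6(\rho_0-\rho)(|\mathbf u|+|\mathbf v|)+\rho\ell.\tag{5}$$

At the first level the left side of (5) is zero.

Assume (5) at some level. To obtain (4), group the matched pairs by the pair of blocks $(s,t)$ that contains them. These block pairs form a monotone chain, so there are at most $|\boldsymbol\theta|+|\tilde{\boldsymbol\theta}|$ of them, and different groups span disjoint factors. By (5), the groups with $|\theta_s-\tilde\theta_t|>g$ contribute at most the first two terms of (4). Among the other block pairs, choose a maximal family in which no $s$ and no $t$ is repeated. It has at most $L_g(\boldsymbol\theta,\tilde{\boldsymbol\theta})$ members. Every remaining match uses one of their blocks, which gives the last term.

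We now deduce (5) at the next level. Let $\mathbf u,\mathbf v$ be factors of $W'(\psi_1),W'(\psi_2)$ with $|\psi_1-\psi_2|>g'$. Suppose that they meet $a$ rows of (2) in total, so that $aq\ell\le|\mathbf u|+|\mathbf v|+4q\ell$, and let $\boldsymbol\theta,\tilde{\boldsymbol\theta}$ list the parameters of these rows. At most $4qT^5$ parameters lie in rows where $\chi\ne1$. Grouping the other matches by pairs of rows, Lemma 1(b) gives $L_g(\boldsymbol\theta,\tilde{\boldsymbol\theta})\le\rho qa+4qT^5$. By (4),

$$L_\gamma(\mathbf u,\mathbf v)\le(6\rho_0-3\rho)(|\mathbf u|+|\mathbf v|)+9q\ell T^5.$$

Since $3\rho=6\rho'$ and $9q\ell T^5\le5\ell'/T\le\rho'\ell'$, the induction is complete. ■

*Proof of Theorem 1(i).* Let $\mathbf x,\mathbf y$ come from distinct points of $\Theta$. The words $\mathbf w,\bar{\mathbf w}$ account for at most $4\ell$ matches, so (4) gives

$$L_\gamma(\mathbf x,\mathbf y)\le12(\rho_0-\rho)n+4\rho n+4\ell\le13\rho_0n.$$

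Call a cell of an alignment *close* if $|x_i-y_j|\le\gamma$. By the definition of $W_0$, close cells have $i\equiv j \pmod{\ell_0}$. A close cell that shares a coordinate with the preceding close cell therefore comes at least $\ell_0$ steps after it, which happens at most $2n/\ell_0$ times. The other close cells increase strictly in both coordinates. There are thus at most $15\rho_0n\le\eta n$ close cells.

In particular $\mathbf x\ne\mathbf y$, so that $\log|\mathcal S_n|\ge\rho N=n^{1-o(1)}$. ■

### 2.4 Transfer Matrices and their Renormalization

Let $\kappa=e^{\varphi(0,0)}$, and take $\sigma$ so large that $\kappa/2\le k_\sigma\le2\kappa$ on $[-1,1]^2$. Fix a test series $\mathbf z$ and extend it by zeros to $\mathbb Z$. All matrices below are upper triangular and indexed by $\mathbb Z$. Their products involve only finite sums, and those with nonzero diagonal entries have a unique triangular inverse. We write $S$ for the shift, whose nonzero entries are $S_{t,t+1}=1$.

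One row of the dynamic program of [1] is the multiplication by

$$P(a)=(I+S)\,\Delta_a\,(I-S\Delta_a)^{-1},\qquad\Delta_a=\operatorname{diag}(k_\sigma(a,z_t))_t.$$

The entry $P(a)_{st}$ is the weight of a run of cells that starts in column $s$ or $s+1$ and ends in column $t$. Let $P(\mathbf u)=P(u_1)P(u_2)\cdots$. Then $P(\mathbf u)_{1s}$ is the sum of $K_\sigma(\mathbf u,z_1\cdots z_s)$ and $K_\sigma(\mathbf u,z_2\cdots z_s)$. The second term is at most $2/\kappa$ times the first, as one sees by adding the cell $(1,1)$ to a path. Hence, for nonempty $\mathbf u$,

$$K_\sigma(\mathbf{uv},\mathbf z)=\sum_{s=1}^mK_\sigma(\mathbf u,z_1\cdots z_s)P(\mathbf v)_{sm},\qquad1\le\frac{P(\mathbf u)_{1s}}{K_\sigma(\mathbf u,z_1\cdots z_s)}\le1+\frac2\kappa.\tag{6}$$

For $0\le\mu\le1$ we use the submultiplicative norms

$$\|X\|_\mu=\sup_s\sum_t|X_{st}|e^{\mu(t-s)},\qquad\|X\|=\|X\|_0.$$

By Hölder's inequality $\log\|X\|_\mu$ is convex in $\mu$. For $\mu>0$, every column of $X$ has absolute sum at most $2\|X\|_\mu/\mu$.

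A bounded real sequence $\xi$ defines a diagonal conjugation $X^\xi_{st}=X_{st}\exp(\xi_s+\dots+\xi_{t-1})$. When $\|\xi\|_\infty\le\mu$,

$$\|X^\xi\|_\tau\le\|X\|_{\tau+\mu},\qquad\|X^\xi-X\|_\tau\le\frac{\|\xi\|_\infty}\mu\|X\|_{\tau+\mu}.\tag{7}$$

We use these conjugations, which are Doob transforms, to turn transfer matrices into Markov chains. A stochastic matrix $A$ with diagonal entries below $1$ is called *$T$-regular* if:

- (R1) $\|A\|_{1/T}\le2$;
- (R2) $\|A^T-A^{T+1}\|\le1$;
- (R3) $Z=(I-S)(I-A)^{-1}$ satisfies $\|Z\|_{1/T}\le T$, and all its column sums are at least $1/T$.

Informally, the chain makes short jumps, forgets how many steps it has taken, and visits every distant site with fair probability. The first inequality of the next lemma is a quantitative form of the zero-two law of [11].

**Lemma 3** *If $A$ is $T$-regular, then for $j\ge1$ and for $\zeta\ne1$ on the unit circle,*

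$$\|A^j(I-A)\|\le4\sqrt{T/j},\qquad\|(I-\zeta A)^{-1}\|\le\frac{32T}{|1-\zeta|^2}.$$

*Proof.* By (R2), corresponding rows of $A^T$ and $A^{T+1}$ share at least half of their mass. So $A^{T+c}=\frac12(Q+Q_c)$ for $c=0,1$, with $Q,Q_0,Q_1$ stochastic. Let $r=\lfloor j/(T+1)\rfloor$. For all $c_1,\dots,c_r\in\{0,1\}$,

$$A^j=\frac{Q+Q_{c_1}}2\cdots\frac{Q+Q_{c_r}}2\,A^{j-rT-\sum c_i}.$$

Expand the product and average over the $c_i$. If $Q$ is selected at $v$ places, averaging over the $c_i$ at those places turns the last factor into a power of $A$ times $(\frac{I+A}2)^v$. By unimodality of the binomial coefficients, $\|(\frac{I+A}2)^v(I-A)\|\le2/\sqrt{v+1}$. Since $v$ is binomial with parameters $r$ and $\frac12$, we have $\mathbb E\frac1{v+1}\le\frac2{r+1}\le\frac{4T}j$. Jensen's inequality gives the first bound.

For the second, put $X=\frac12((\zeta A)^T+(\zeta A)^{T+1})$. The same decomposition gives

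$$\|X\|\le\tfrac12+\tfrac14|1+\zeta|\le1-\tfrac1{16}|1-\zeta|^2.$$

Moreover $I-X$ is the product of $I-\zeta A$ and a polynomial in $A$ of norm at most $2T$. Inverting $I-X$ by its Neumann series gives the bound. ■

The next lemma is what makes the argument uniform in $\mathbf z$. It restores regularity at each level, so that errors do not accumulate from one scale to the next.

**Lemma 4** *Let $A$ be $T$-regular, $M\le T^7$ and $\mu=T^{-9}$. Let $B$ have nonnegative entries, with $\|B\|_\mu\le2$ and $\|B-A^M\|_\mu\le T^{-150}$. Then $B^\xi$ is $T^{50}$-regular for some $\xi$ with $\|\xi\|_\infty\le T^{-130}$.*

*Proof.* We first study $A^M$. Put $\tau=T^{-32}$ and $E=I+A+\dots+A^{M-1}$. Partial fractions give

$$E^{-1}=\frac1M\Big(I+\sum_{\zeta^M=1,\ \zeta\ne1}(I-A)(I-\zeta A)^{-1}\Big).$$

As $|1-\zeta|\ge4/M$, Lemma 3 yields $\|E^{-1}\|\le5T^{15}$. By convexity $\|A\|_\mu\le2^{\mu T}$, so $\|E\|_\mu\le2T^7$. By (7), conjugating $E$ by the constant sequence $\tau$ changes it by at most $2T^{-16}$ in the norm $\|\cdot\|$. A Neumann series then gives $\|E^{-1}\|_\tau\le10T^{15}$. Hence

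$$Z_M=(I-S)(I-A^M)^{-1}=ZE^{-1}\quad\text{satisfies}\quad\|Z_M\|_\tau\le T^{17}.$$

Let $y$ be the row vector of the column sums of $Z$. From $Z(I-A)=I-S$ we get $yA=y$, hence $yE^{-1}=y/M$. The column sums of $Z_M$ are therefore at least $T^{-8}$.

We next solve $B^\xi\mathbf 1=\mathbf 1$. The inverse $Y=(I-A^M)(I-S)^{-1}$ of $Z_M$ is bounded on $\ell^\infty$, where it acts by

$$(Y\xi)_s=\sum_t(A^M)_{st}(\xi_s+\dots+\xi_{t-1}).$$

On the ball $\|\xi\|_\infty\le T^{-130}$, inequality (7) gives $\|B^\xi-A^M\|_\tau\le T^{-120}$. The derivative of $\xi\mapsto B^\xi\mathbf 1$ is given by the formula for $Y$ with $B^\xi$ in place of $A^M$, so it differs from $Y$ by at most $T^{-120}/\tau=T^{-88}$. The map

$$\xi\mapsto\xi-Z_M(B^\xi\mathbf 1-\mathbf 1)$$

is thus $T^{-71}$-Lipschitz on the ball, and it moves $0$ by at most $T^{-133}$. It has a fixed point $\xi$, for which $A'=B^\xi$ is stochastic.

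It remains to check regularity. Property (R1) follows from (7). For (R2), take $j=T^9$. Lemma 3 gives $\|A^{Mj}(I-A^M)\|\le4\sqrt{MT/j}\le\frac12$. Replacing $A^M$ by $A'$ costs at most $(2j+1)T^{-120}$, and $\|A'^j(I-A')\|$ is nonincreasing in $j$.

For (R3), put $V=(A'-A^M)(I-S)^{-1}$. The rows of $A'-A^M$ sum to zero, so $V_{st}=-\sum_{u>t}(A'-A^M)_{su}$ for $t\ge s$, and $\|V\|_\tau\le T^{-88}$. Since $I-A'=(I-VZ_M)(I-A^M)$, the matrix $I-A'$ is invertible and

$$(I-S)(I-A')^{-1}=Z_M(I-VZ_M)^{-1}.$$

This is within $2T^{-54}$ of $Z_M$ in the norm $\|\cdot\|_\tau$. Its column sums are thus within $4T^{-22}$ of those of $Z_M$, and (R3) follows. ■

### 2.5 Cancellation of the Phase

Write $\Omega_h$ for the set of complex numbers at distance less than $h$ from $[-1,1]$. At a given level, we call a family of matrices $A(\theta)$ *flat* if $A(0)$ is $T$-regular, the entries of $A(\theta)$ extend holomorphically to $\Omega_h$, and on that set

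$$\|A(\theta)\|_{1/T}\le2,\qquad\|A(\theta)-A(0)\|\le\varepsilon.$$

**Lemma 5** *Let $A(\theta)$ be flat, and let $B(\psi)=\prod_{i,j}A(\theta_{ij}(\psi))$, ordered as in (2). Then the entries of $B$ are holomorphic on $\Omega_{h'}$, where $\|B(\psi)-B(0)\|\le\varepsilon^R$.*

*Proof.* Write $A=A(0)$ and $\delta(\theta)=A(\theta)-A$. If $c\in\Omega_{h/4}$ and $|\operatorname{Im}\alpha|\le h/4$, then $c\cos\alpha\in\Omega_h$. Shifting the contour in the Fourier coefficients gives

$$\delta(c\cos\alpha)=\sum_{f\in\mathbb Z}\delta_f(c)e^{\mathrm if\alpha},\qquad\|\delta_f(c)\|\le e^{-h|f|/4},\qquad\delta_f(0)=0,\tag{8}$$

with $\delta_f$ holomorphic on $\Omega_{h/4}$. For $\psi\in\Omega_{h'}$ we have $|\operatorname{Im}\nu_j\psi|\le\Lambda^{13}h'\le h/8$. So $B$ is holomorphic and (8) applies to each of its factors.

Expand $B=\prod(A+\delta(\theta_{ij}))$ according to the $r$ positions at which $\delta$ is selected. The term with $r=0$ does not depend on $\psi$. Since $\|A\|=1$, the terms with $r>R$ have total norm at most $2(M\varepsilon)^{R+1}\le\varepsilon^R/4$.

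For $1\le r\le R$, write the selected positions in order as $(i+i_u,j_u)$, with $1\le u\le r$ and $i_1=0$. We call the list $(i_u,j_u)_u$ the *shape* of the term. Insert (8), with frequencies $f_1,\dots,f_r$, and put $|\mathbf f|=\sum|f_u|$. Each resulting term has the form $a(\psi)e^{\mathrm i\omega i}X(i)$, where

$$\omega=\sum_uf_u\omega_{j_u},\qquad a(\psi)=\exp\Big(\mathrm i\sum_uf_u(\omega_{j_u}i_u+\nu_{j_u}\psi+\beta_{j_u})\Big),$$

$$X(i)=A^{n_0+qi}H(i)A^{n_r-qi},\qquad H(t)=\delta_{f_1}(\chi(t+i_1))A^{n_1}\cdots A^{n_{r-1}}\delta_{f_r}(\chi(t+i_r)).$$

The integers $n_u$ depend only on the shape. The matrix $H(i)$ vanishes unless $\chi$ is nonzero on all selected rows, and we set $X(i)=0$ whenever $H(i)=0$. Note that

$$|a(\psi)|\le e^{h|\mathbf f|/8},\qquad\|H\|\le e^{-h|\mathbf f|/4},\qquad\sum_{f\in\mathbb Z}e^{-h|f|/8}\le T.$$

There are three cases.

*Some $|f_u|$ exceeds $d$.* These terms have total norm at most $T^{O(R)}e^{-hd/8}\le T^{O(R)}e^{-\Lambda^4/8}$.

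*All $|f_u|\le d$, and $N_j=\sum_{u:j_u=j}f_u$ vanishes for every $j$.* Then $a(\psi)$ is constant, and the term cancels in $B(\psi)-B(0)$.

*All $|f_u|\le d$, and some $N_j\ne0$.* By Lemma 1(a), $|e^{\mathrm i\omega}-1|\ge1/p$. Writing $\nabla$ for the forward difference in $i$ and summing by parts $q$ times,

$$\Big\|\sum_ie^{\mathrm i\omega i}X(i)\Big\|\le p^q\sum_i\|\nabla^qX(i)\|.\tag{9}$$

We claim that each difference gains a factor $1/T$, whichever of the three factors of $X$ it falls on.

If $\nabla^qX(i)\ne0$, both outer exponents are at least $q(T^5-T^4-q)\ge qT^4$ throughout $i,\dots,i+q$. Lemma 3 gives $\|(A^q-I)A^{T^4}\|\le4qT^{-3/2}\le1/T$. Taking powers, the $u$-th differences of the outer factors have norm at most $T^{-u}$ for $u\le q$.

For the middle factor, fix a real $t_0$ and replace each $\chi(t+i_u)$ by its Taylor polynomial of degree $q$ at $t_0$. This leaves the first $q$ derivatives of $H$ at $t_0$ unchanged. For complex $|t-t_0|\le T^2$, these polynomials stay within $e^{1/T}-1<h/4$ of $[0,1]$. Cauchy's estimate and (8) give

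$$\|H^{(u)}(t_0)\|\le u!\,T^{-2u}e^{-h|\mathbf f|/4}\le T^{-u}e^{-h|\mathbf f|/4}\qquad(u\le q).$$

The same bound holds for $\nabla^uH$, which is an average of $H^{(u)}$.

The Leibniz rule for differences now yields $\|\nabla^qX\|\le(3/T)^qe^{-h|\mathbf f|/4}$. Summing (9) over shapes and frequencies, the third case contributes at most $T^{O(R)}(3p/T)^q\le T^{O(R)}e^{-\Lambda^4/2}$.

Since $R$ is fixed, the first and third cases are both $o(\varepsilon^R)$. Hence $B(\psi)$ lies within $\varepsilon^R/2$ of a matrix that does not depend on $\psi$. ■

**Lemma 6** *Let $J\subset(\kappa,\infty)$ be compact. One can choose $T_0$ and $\sigma_0$ so that the following holds. For all $\sigma\ge\sigma_0$, all $\lambda\in J$, all test series with values in $[-1,1]$ and every level, there is a $\xi$ for which the family $\lambda^{-\ell}P(W(\theta))^\xi$ is flat.*

*Proof.* Put $v=(\lambda-\kappa)/(\kappa(1+\lambda))$, so that $0<\kappa v<1$. If $k_\sigma$ were identically $\kappa$, conjugating $P(a)/\lambda$ by the constant sequence $\log v$ would give

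$$A_*=\frac\kappa\lambda(I+vS)(I-\kappa vS)^{-1},\qquad I-A_*=\Big(1-\frac\kappa\lambda\Big)(I-S)(I-\kappa vS)^{-1}.$$

This is a random walk whose step is the sum of a Bernoulli and a geometric variable. Its matrix $Z$ equals $(I-\kappa vS)/(1-\kappa/\lambda)$. The Bernoulli factor gives $\|A_*^j(I-A_*)\|=O(j^{-1/2})$, uniformly on $J$. Hence $A_*$ is $T_*$-regular on all of $J$ for some large integer $T_*\ge e^{\ell_0}$. We set $T_0=T_*^{50}$.

As $\sigma\to\infty$, the functions $a\mapsto k_\sigma(a,z_t)$ are holomorphic on $|a|<2$ and tend uniformly to $\kappa$. After the same conjugation, $\lambda^{-\ell_0}P(W_0(\theta))$ therefore tends to $A_*^{\ell_0}$ in the norm $\|\cdot\|_\mu$ with $\mu=T_*^{-9}$. The convergence is uniform in $\lambda$, $\mathbf z$ and $|\theta|<2$, and $\|A_*^{\ell_0}\|_\mu\le3/2$. Lemma 4 and (7) give the first level, for $\sigma_0$ large enough.

Assume now that $A(\theta)$ is flat at some level. Let $B(\psi)$ be as in Lemma 5, and put $\mu=T^{-9}$. By convexity,

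$$\|B(\psi)\|_{2\mu}\le\big((1+\varepsilon)2^{2\mu T}\big)^M\le2,$$

and likewise for $A(0)^M$. We also have $\|B(0)-A(0)^M\|\le2M\varepsilon$. Convexity between $0$ and $2\mu$, together with Lemma 5, gives

$$\|B(0)-A(0)^M\|_\mu\le\sqrt{8M\varepsilon}\le T^{-150},\qquad\|B(\psi)-B(0)\|_\mu\le2\varepsilon^{R/2}\le\varepsilon'.$$

Apply Lemma 4 to $B(0)$. By (7), the conjugation it provides makes $B(\psi)$ flat at the next level. ■

### 2.6 From Matrices to Kernel Values

Lemma 6 bounds an absolute error, whereas the kernel is essentially a single matrix entry, which could be exponentially small. We choose $\lambda$, as a function of $\mathbf z$, so that this entry is large.

*Proof of Theorem 1(ii).* Put $F(j)=K_\sigma(\mathbf w^j\bar{\mathbf w},\mathbf z)$ for $j\ge1$. We compare every $K_\sigma(\mathbf x,\mathbf z)$ with $F(N)$. Below, $C$ is a large constant depending only on $\kappa$ and $\eta$.

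*The choice of $\lambda$.* The sequence $F$ is log-concave, by the tail-swapping argument of [12]. Indeed, in the grid of $\mathbf{www}\cdots$ against $\mathbf z$, a path from $(1,1)$ to $((j+1)\ell+|\bar{\mathbf w}|,m)$ shares a cell, by planarity, with any path from $(\ell+1,1)$ to $(j\ell+|\bar{\mathbf w}|,m)$. Exchanging their tails after the first common cell is injective and preserves the product of the weights. By periodicity, $F(j+1)F(j-1)\le F(j)^2$.

Define $\lambda$ by $\lambda^\ell=F(N+1)/F(N)$. Log-concavity gives

$$F(j)\le\lambda^{(j-N)\ell}F(N)\qquad\text{for all }j\ge1.\tag{10}$$

We have $F(N)\le C^n$ and $F(1)\ge C^{-n}$, so the case $j=1$ gives $\lambda\le C^4$.

For a lower bound, let $b$ be a large integer and take $\sigma$ so large that $k_\sigma\ge\kappa e^{-1/b}$. The length $\tilde n=|\mathbf w^{bN}\bar{\mathbf w}|$ lies between $bn/2$ and $bn$. Counting the paths without diagonal steps,

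$$F(bN)\ge\binom{\tilde n+m-2}{m-1}(\kappa e^{-1/b})^{\tilde n+m-1}\ge(b\eta/2)^{\eta n/2}\,\kappa^{\tilde n-n}\,C^{-n}.$$

For $b$ large in terms of $\kappa$ and $\eta$, this is at least $e^n\kappa^{\tilde n-n}F(N)$. By (10), $\lambda\ge\kappa e^{1/b}$. The interval $J=[\kappa e^{1/b},C^4]$ depends only on $\kappa$ and $\eta$, and it is the one with which we fix $T_0$ and $\sigma_0$ in Lemma 6.

*The error.* Take the $\xi$ of Lemma 6 at the level (3), and write

$$\tilde P(\mathbf v)=\lambda^{-|\mathbf v|}P(\mathbf v)^\xi,\quad A=\tilde P(\mathbf w),\quad c_t=\tilde P(\bar{\mathbf w})_{tm},\quad\Gamma=\lambda^{-n}e^{\xi_1+\dots+\xi_{m-1}}.$$

Let $t^*$ maximize $c_t$ over $1\le t\le m$. For $\mathbf x=\mathbf{wv}\bar{\mathbf w}\in\mathcal S_n$, flatness gives $\|\tilde P(\mathbf v)-A^{N-1}\|\le2n\varepsilon$. By (6),

$$\Gamma\,|K_\sigma(\mathbf x,\mathbf z)-F(N)|\le\sum_{s,t}A_{1s}\,\big|(\tilde P(\mathbf v)-A^{N-1})_{st}\big|\,c_t\le2n\varepsilon\,c_{t^*}.\tag{11}$$

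*The main term.* By (6) and (10), for every $j\ge1$,

$$(A^j)_{1t^*}\,c_{t^*}\le\tilde P(\mathbf w^j\bar{\mathbf w})_{1m}\le C\,\Gamma F(N).\tag{12}$$

The diagonal entries of each $\tilde P(a)$ are at least $1/C$. Since $\bar{\mathbf w}$ is a prefix of $\mathbf w$, this and (R1) give

$$c_m\ge C^{-\ell},\qquad c_t\le C^\ell A_{tm}\le2C^\ell e^{-(m-t)/T}.$$

By (3), it follows that $t^*\ge m/2$ for large $n$.

Let $U=\sum_{j\ge0}A^j=(I-S)^{-1}Z$, so that $U_{st}=\sum_{u\ge s}Z_{ut}$. By (R3), all entries of $U$ are at most $2T^2$, and

$$U_{1t^*}\ge\frac1T-2T^2e^{-t^*/T}\ge\frac1{2T}.$$

Moreover $\sum_j(j+1)(A^j)_{1t^*}=(U^2)_{1t^*}\le4mT^4$. The indices $j\ge16mT^5$ thus contribute at most $1/(4T)$ to $U_{1t^*}$. Some $j$ therefore has $(A^j)_{1t^*}\ge1/(64mT^6)$, and $j\ge1$ because $t^*>1$.

Combining this with (11) and (12),

$$\Big|\frac{K_\sigma(\mathbf x,\mathbf z)}{F(N)}-1\Big|\le128\,C\,nmT^6\varepsilon\le n^3e^{-(\log n)^{9/4}}.$$

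The same holds for $\mathbf y$, and (ii) follows for large $n$. ■

*Remark.* The proof uses neither symmetry nor positive definiteness. It needs only that the functions $a\mapsto k_\sigma(a,z_t)$ be positive on $[-1,1]$, and holomorphic and uniformly close to a constant on $|a|<2$. The theorem thus holds in $\mathbb R^d$ as well, with $\mathcal S_n$ placed on a line and $\mathbf z$ ranging over all series in the unit ball with the stated lengths.

## 3 Consequences for Learning

We first consider the classifier used in the experiments of [1]. Its decision functions have the form $\sum_i\alpha_i\log K_\sigma(\cdot,\mathbf z_i)+\alpha_0$. If the bandwidth and the training series are as in Theorem 1(ii), such a function varies on $\mathcal S_n$ by at most $n^{-\log n}\sum_{i\ge1}|\alpha_i|$. To output $+1$ and $-1$ on two of these series, an SVM needs the product of its regularization constant and its number of training points to be at least $2n^{\log n}$. This holds however the training set is chosen, and it is not affected by a diagonal shift of the training Gram matrix. A nearest neighbor rule based on DTW separates the same series with a gap linear in $n$.

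We can also determine how much the divergence says about DTW at an arbitrary fixed bandwidth.

**Theorem 2** *Let $k_\sigma$ be $G$ or $G/(2-G)$. There is a $c>0$ such that, for all large $n$ and every $\sigma>0$,*

$$c\,\sigma^2n\le\sup\big\{\mathrm{DTW}(\mathbf x,\mathbf y):\ \mathbf x,\mathbf y\in\mathbb R^n,\ |D_\sigma(\mathbf x,\mathbf y)|\le n^{-\log n}\big\}\le3\sigma^2n.$$

*Proof.* The upper bound follows from (1). For the lower bound, take $\eta=1/2$ and distinct $\mathbf x,\mathbf y\in\mathcal S_n$. Theorem 1(ii) with $\mathbf z=\mathbf x$ and with $\mathbf z=\mathbf y$ gives $|D_{\sigma_0}(\mathbf x,\mathbf y)|\le n^{-\log n}$, while Theorem 1(i) gives $\mathrm{DTW}(\mathbf x,\mathbf y)\ge\gamma^2n/2$. It remains to multiply both series by $\sigma/\sigma_0$. ■

For these two local kernels, neither the lower bound on $\sigma$ nor the upper bound on $m$ can be dropped from Theorem 1(ii). If $\sigma^2\le(1-\eta)\gamma^2/3$, then (1) gives $D_\sigma\ge n$ on all distinct pairs of $\mathcal S_n$. The off-diagonal entries of the normalized Gram matrix of $\mathcal S_n$ thus pass from at most $e^{-n}$ to $1+o(1)$ between two bandwidths that do not depend on $n$.

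As for the length, let $\mathbf z$ repeat each entry of $\mathbf x$ exactly $b$ times, so that $K_\sigma(\mathbf x,\mathbf z)\ge1$. There are $e^{O(n\log b)}$ alignments of $\mathbf y$ with $\mathbf z$, and by Theorem 1(i) each has at least $(1-\eta)bn$ cells with a mismatch above $\gamma$. Hence $K_\sigma(\mathbf y,\mathbf z)\le e^{-n}$ once $b$ is large in terms of $\sigma$ and $\eta$.

Our results are asymptotic and describe a worst case. The values of $\sigma_0$ and $n$ that the proof requires are far too large for an experiment, and we make no claim about typical speech data. The proof does not cover a fixed finite alphabet, the non-analytic cost $|a-b|$, or the banded kernels of [2]. Finally, property (i) forces $|\mathcal S_n|\le(2/\gamma+1)^n$, so the exponent $1-o(1)$ is the best possible power of $n$. We do not know whether such a set can have $e^{cn}$ elements.

## References

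[1] M. Cuturi, J.-P. Vert, Ø. Birkenes and T. Matsui. A kernel for time series based on global alignments. *ICASSP*, 2007. arXiv:cs/0610033.

[2] M. Cuturi. Fast global alignment kernels. *ICML*, 2011.

[3] M. Cuturi and M. Blondel. Soft-DTW: a differentiable loss function for time-series. *ICML*, 2017.

[4] H. Janati, M. Cuturi and A. Gramfort. Spatio-temporal alignments: optimal transport through space and time. *AISTATS*, 2020. arXiv:1910.03860.

[5] M. Blondel, A. Mensch and J.-P. Vert. Differentiable divergences between time series. *AISTATS*, 2021. arXiv:2010.08354.

[6] Y. Cho and J. Jang. Better than a perfect match? When soft-DTW divergences reward distortion. arXiv:2612.28056, 2026.

[7] J. Rivkin, G. Valiant and P. Valiant. A generalized trace reconstruction problem: recovering a string of probabilities. *STOC*, 2025.

[8] OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, 2026.

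[9] A. Burudgunte, P. Valiant and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

[10] J. Feldman. New K-automorphisms and a problem of Kakutani. *Israel Journal of Mathematics*, 24, 1976.

[11] D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Annals of Mathematical Statistics*, 41, 1970.

[12] I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58, 1985.
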